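\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[letterpaper]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\rin}{\rho_{\mathrm{in}}}
\newcommand{\rout}{\rho_{\mathrm{out}}}

\title{One Sign Flip: A Short Proof for the BN-Rescaling in Zen-NAS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Zen-Score ranks architectures by running random networks with Batch Normalization (BN) and multiplying the BN variances back in. The main theorem of Zen-NAS asserts that this recovers the mean squared output of the network without BN, up to an error that vanishes for large batches. Its original proof uses Bernstein's inequality and seven lemmas. We replace that proof by a half-page argument whose one idea is to negate a filter. When the variances stay inside the expectation over the weights, which is the form reached by the original induction, the error is exactly zero for every nonzero input and every depth, width and batch size. The printed statement moves the variances outside the expectation. Read literally, for a single draw of the weights, it is false, as we show for every fixed architecture. We prove that it becomes true when the smallest layer width takes the place of the number of pixels in the batch.
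\end{abstract}

\section{Introduction}

Zero-shot Neural Architecture Search (NAS) scores a network without training it. The Zen-Score of Lin et al.~\cite{zen} is built from the output of a deep ReLU network with standard Gaussian weights. Since this output overflows, BN layers \cite{bn} are inserted, and their effect is undone by the product of the channel-averaged BN variances $\bar\sigma_t^2$. Theorem~1 of \cite{zen} is the justification for this step. For depth $L$, batch size $B$ and resolution $H\times W$, it compares the outputs $x_L$ and $\bar x_L$ with and without BN. It asserts that, with probability at least $1-\delta$,
\begin{equation}\label{eq:printed}
(1-L\epsilon)^2\le
\frac{\big(\prod_{t=1}^L\bar\sigma_t^2\big)\,\E_\theta\|x_L\|^2}{\E_\theta\|\bar x_L\|^2}
\le(1+L\epsilon)^2,
\qquad \epsilon=\mathcal O\Big(\frac{2K_0}{\sqrt{BHW}}\Big),
\end{equation}
where $K_0=\mathcal O(\sqrt{\log(1/\delta)})$ and $BHW$ is at least of order $(LK_0)^2$.

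The difficulty is that BN divides each channel by its own random number, while the correction uses one number per layer. The argument in \cite{zen} seeks to show that all these numbers are nearly equal, and then tracks the errors through the layers. We observe that they need not be close at all. Negating a filter changes no BN statistic, so ReLU keeps half of the squared norm on average, whatever the statistics are. Before the ReLU, multiplication by $\bar\sigma_t^2$ restores the squared norm exactly. The two networks therefore obey the same recursion.

The statement itself needs care, because $\bar\sigma_t$ depends on the weights $\theta$ over which $\E_\theta$ averages. The induction in \cite[Appendix H]{zen} arrives at a formula for $\E_\theta\{(\prod_t\bar\sigma_t^2)\|x_L\|^2\}$, and the product is then pulled out of the expectation. These are two different claims, and we settle both:
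\begin{itemize}
\item With the product inside the expectation, the ratio in (\ref{eq:printed}) equals $1$ (Theorem~\ref{thm:exact}). This gives the bound with $\epsilon=0$, $\delta=0$ and no condition on $BHW$. The whole proof is Appendix~\ref{app:exact}, and it uses no other result.
\item With the product outside and computed from one draw of the weights, (\ref{eq:printed}) is false at the printed rate, so it cannot be proved as it stands (Proposition~\ref{prop:false}). We prove the same inequality with the smallest width in place of $BHW$ (Theorem~\ref{thm:draw}). The exponent of the width is optimal.
\end{itemize}

\section{Related Work}

The survey \cite{survey} covers zero-shot proxies in general. Here we discuss only work that bears on the proof.

The closest work is \cite[Appendix H]{zen}, the only earlier argument for (\ref{eq:printed}) that we know of. It bounds the entries of each feature map, estimates the BN statistics and solves a recursion for the errors. Its Lemma~7 applies Bernstein's inequality to the $BHW$ entries of a channel. These entries share one filter and are not independent, which is where the incorrect rate enters. The later MAE-DET \cite{maedet} drops BN and divides each whole layer by one scalar. That correction is exact by homogeneity, but the reasoning does not apply when channels have different divisors.

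Without BN, our calculation is well known. That ReLU halves the second moment of a symmetric variable underlies the initialization of He et al.~\cite{he}, and it also appears in \cite[Lemma 4]{zen}. Hanin and Rolnick \cite{hanin} show that the normalized squared activation norms form a martingale whose fluctuations are governed by the reciprocal widths. Arpit and Bengio \cite{arpit} give Chernoff bounds for these norms. Labatie \cite{labatie} studies periodic convolutional networks with and without BN through layerwise multiplicative increments, and accounts for the event that a layer outputs zero. Our proof of Theorem~\ref{thm:draw} follows this familiar layerwise pattern. What we add is the use of the symmetry with the BN statistics as weights, which makes concentration unnecessary for Theorem~\ref{thm:exact}.

\section{Output Norm of Vanilla Networks}

This section fixes the model, which is the one analyzed in \cite[Appendix H]{zen}, and separates the two readings of (\ref{eq:printed}).

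\subsection{Notations}

A \emph{site} $p$ is a pixel of one image in the batch, so there are $N=BHW$ sites. The $i$-th channel of a feature map $y$ is $y^{(i)}\in\mathbb R^N$. We write $\|\cdot\|^2$ for the sum of squares of all entries and $[z]_+=\max(z,0)$. Layer $t$ has $m_t$ output channels and kernel $\theta_t\in\mathbb R^{m_t\times m_{t-1}\times k\times k}$. Its $i$-th \emph{filter} is the slice that produces channel $i$. All weights are independent standard Gaussians.

The input batch $x_0\ne0$ is fixed, and $\E_\theta$, $\P_\theta$ refer to the weights. Results that hold for every such $x_0$ cover in particular the Gaussian input of \cite{zen}.

\subsection{Vanilla Network with and without BN}

The convolution is
\[
(\theta_t*y)^{(i)}(p)=\sum_{j=1}^{m_{t-1}}\sum_{o}\theta_t^{(i,j,o)}\,y^{(j)}(p+o),
\]
where $o$ runs over the $k^2$ offsets. The calculation in \cite{zen} keeps the resolution fixed and gives every site a full window. Accordingly, we read pixel coordinates modulo $(H,W)$. Section~\ref{sec:padding} shows that the claim fails under zero padding.

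The network without BN is $\bar x_0=x_0$, $\bar x_t=[\theta_t*\bar x_{t-1}]_+$. The network with BN is
\begin{equation}\label{eq:bn}
g_t=\theta_t*x_{t-1},\qquad
\sigma_{t,i}^2=\frac{\|g_t^{(i)}\|^2}{N},\qquad
x_t^{(i)}=\frac{[g_t^{(i)}]_+}{\sigma_{t,i}},\qquad
\bar\sigma_t^2=\frac1{m_t}\sum_{i=1}^{m_t}\sigma_{t,i}^2=\frac{\|g_t\|^2}{m_tN}.
\end{equation}
As in the proof in \cite{zen}, BN does not subtract the mean. If $\sigma_{t,i}=0$, we set $x_t^{(i)}=0$. We abbreviate
\[
\Pi_t=\prod_{s=1}^t\bar\sigma_s^2\quad(\Pi_0=1),\qquad c_t=\frac{m_tk^2}{2}.
\]

\subsection{Two Ratios as Measures of the Rescaling Error}

\begin{definition}[Inner and outer ratio]
\[
\rin=\frac{\E_\theta\{\Pi_L\|x_L\|^2\}}{\E_\theta\|\bar x_L\|^2},
\qquad
\rout=\frac{\Pi_L\,\E_\theta\|x_L\|^2}{\E_\theta\|\bar x_L\|^2}.
\]
\end{definition}

The inner ratio is a number, and is the quantity estimated by the induction in \cite{zen}. The outer ratio is the literal expression in (\ref{eq:printed}). It is random, because $\Pi_L$ is.

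\section{Exact Rescaling and Single-Draw Rescaling}

We first state the identity for the inner ratio and then the bound for the outer ratio. Table~\ref{tab:summary} places both next to the printed claim.

\subsection{BN-Rescaling Is Exact on Average}

\begin{thm}\label{thm:exact}
For all $L,B,H,W,k$, all widths and every input $x_0\neq0$,
\begin{equation}\label{eq:exact}
\E_\theta\Big\{\Big(\prod_{t=1}^L\bar\sigma_t^2\Big)\|x_L\|^2\Big\}
=\|x_0\|^2\prod_{t=1}^Lc_t
=\E_\theta\|\bar x_L\|^2 .
\end{equation}
In particular, $\rin=1$.
\end{thm}

In words, the rescaled squared output of the BN network is an unbiased estimate of the mean squared output without BN. Appendix~\ref{app:exact} gives the proof.

\subsection{From the Average to a Single Draw}

\begin{thm}\label{thm:draw}
Let $0<\delta<1$, $K_0=\sqrt{8\log(2/\delta)}$ and $m=\min_{1\le t\le L}m_t$. Suppose that $m\ge(2LK_0)^2$. Then for all $B,H,W,k$ and every $x_0\ne0$, with probability at least $1-\delta$,
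\[
(1-L\epsilon)^2\le\rout\le(1+L\epsilon)^2,\qquad \epsilon=\frac{2K_0}{\sqrt m}.
\]
\end{thm}

This is the printed statement with $m$ in place of $BHW$ and with explicit constants. It implies (\ref{eq:printed}) itself whenever $m\ge BHW\ge(2LK_0)^2$. Width is the relevant quantity because the independent objects in a layer are its filters. Appendix~\ref{app:draw} gives the proof.

\begin{table}[h]
\centering
\begin{tabular}{lllll}
\toprule
statement & ratio & condition & $\epsilon$ & status\\
\midrule
Theorem~\ref{thm:exact} & $\rin$ & none & $0$ & proved\\
Theorem~\ref{thm:draw} & $\rout$ & $m\ge(2LK_0)^2$ & $2K_0/\sqrt m$ & proved\\
(\ref{eq:printed}), read literally & $\rout$ & $BHW\gtrsim(LK_0)^2$ & $\mathcal O(K_0/\sqrt{BHW})$ & false\\
\bottomrule
\end{tabular}
\caption{Three forms of the rescaling theorem.}
\label{tab:summary}
\end{table}

\section{Counterexamples}

Two questions remain: whether a large batch can stand in for width, and whether the boundary convention can be dropped. Both answers are negative. The calculations are in Appendix~\ref{app:counter}.

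\subsection{Batch Size vs.\ Width}

\begin{prop}\label{prop:false}
Let $d=m_Lm_{L-1}k^2$. For all $B,H,W$, every $x_0\ne0$ and all $0<r_1<r_2$,
\[
\P_\theta(r_1\le\rout\le r_2)\le\sqrt{\frac d{4\pi}}\,\log\frac{r_2}{r_1}.
\]
If $L=m_0=k=1$, then $\rout$ has exactly the law of $\chi^2_{m_1}/m_1$.
\end{prop}

Fix any architecture and any $\delta$, and let $BHW\to\infty$. Both endpoints in (\ref{eq:printed}) tend to $1$. By the first assertion, the probability of (\ref{eq:printed}) then tends to $0$, uniformly in $x_0$, instead of staying above $1-\delta$. This remains so if the hidden constants depend on the architecture. By the second assertion and the central limit theorem, the rate $m^{-1/2}$ in Theorem~\ref{thm:draw} cannot be improved in general.

\subsection{Periodic vs.\ Zero Padding}\label{sec:padding}

The proof of Proposition~\ref{prop:false} applies unchanged to zero padding. Under that convention even the inner ratio can be biased, however large the batch.

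\begin{prop}\label{prop:padding}
Use zero padding with $L=2$, $k=3$, $H\times W=1\times3$ and $(m_0,m_1,m_2)=(1,2,1)$. Let $x_0$ consist of the first $B$ images of an independent standard Gaussian sequence. As $B\to\infty$, $\rin$ converges almost surely to a constant greater than $1$.
\end{prop}

\section{Conclusion}

The BN-rescaling of Zen-NAS is an exact identity in expectation, and one symmetry proves it. For a single draw of the weights, its accuracy is controlled by the width. Like Theorem~1 of \cite{zen}, these results concern output norms. We make no claim about the further informal step in \cite{zen} from norms to input gradients, or about BN with mean subtraction.

\appendix

\section{Proof of Theorem \ref{thm:exact}}\label{app:exact}

Write $\E_t$ for the expectation over $\theta_t$ with $\theta_1,\dots,\theta_{t-1}$ fixed.

\subsection{Two Useful Identities}

Let $g=\theta_t*y$ for a fixed feature map $y$. The entry $g^{(i)}(p)$ is a centered Gaussian of variance $\sum_{j,o}y^{(j)}(p+o)^2$. Each shift $p\mapsto p+o$ permutes the sites, so summing over $i$ and $p$ gives
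\begin{equation}\label{eq:conv}
\tfrac12\,\E_t\|g\|^2=c_t\|y\|^2 .
\end{equation}
Negating the $i$-th filter negates $g^{(i)}$, and preserves both the law of $\theta_t$ and the norm of every channel. Also $\|[g^{(i)}]_+\|^2+\|[-g^{(i)}]_+\|^2=\|g^{(i)}\|^2$. Hence, for any $w_i\ge0$ that are functions of the channel norms,
\begin{equation}\label{eq:flip}
\E_t\sum_iw_i\|[g^{(i)}]_+\|^2=\tfrac12\,\E_t\sum_iw_i\|g^{(i)}\|^2 .
\end{equation}

\subsection{Proof of Eq.~(\ref{eq:exact})}

Without BN, take $y=\bar x_{t-1}$ and $w_i=1$. Then (\ref{eq:flip}) and (\ref{eq:conv}) give
\begin{equation}\label{eq:rec1}
\E_t\|\bar x_t\|^2=c_t\|\bar x_{t-1}\|^2 .
\end{equation}
With BN, take $y=x_{t-1}$. If $y\ne0$, every channel of $g_t$ has an entry of positive variance, so almost surely every $\sigma_{t,i}>0$. Take $w_i=\bar\sigma_t^2/\sigma_{t,i}^2$. By (\ref{eq:bn}), the sum on the left of (\ref{eq:flip}) is $\bar\sigma_t^2\|x_t\|^2$, and the sum on the right is $m_tN\bar\sigma_t^2=\|g_t\|^2$. Thus (\ref{eq:conv}) gives
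\begin{equation}\label{eq:rec2}
\E_t\{\bar\sigma_t^2\|x_t\|^2\}=c_t\|x_{t-1}\|^2 ,
\end{equation}
which also holds for $y=0$, since both sides then vanish. Multiply (\ref{eq:rec2}) by $\Pi_{t-1}$, which does not depend on $\theta_t$, and take full expectations in (\ref{eq:rec1}) and (\ref{eq:rec2}). The sequences $\E_\theta\|\bar x_t\|^2$ and $\E_\theta\{\Pi_t\|x_t\|^2\}$ both start at $\|x_0\|^2$, and both are multiplied by $c_t$ at step $t$. \qed

\section{Proof of Theorem \ref{thm:draw}}\label{app:draw}

We write $\rout$ as a product of averages over filters and apply one Chernoff bound.

\subsection{A Useful Lemma}

\begin{lem}\label{lem:product}
Let $F_1,\dots,F_n\ge0$ be random variables, not necessarily independent, with $\E e^{\lambda(F_j-1)}\le e^{2\lambda^2/m}$ for $|\lambda|\le m/4$. For $0<\eta\le1$, with probability at least $1-2e^{-m\eta^2/8}$,
\[
1-n\eta\le\prod_jF_j\le e^{n\eta}.
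\]
\end{lem}

\begin{proof}
Put $S=\frac1n\sum_j|F_j-1|$ and $\lambda=m\eta/4$. By convexity and $e^{|z|}\le e^z+e^{-z}$,
\[
\E e^{\lambda S}\le\frac1n\sum_j\E e^{\lambda|F_j-1|}\le2e^{2\lambda^2/m}.
\]
Markov's inequality gives $\P(S>\eta)\le2e^{-m\eta^2/8}$. Finally, $1-nS\le\prod_j\min(F_j,1)\le\prod_jF_j\le e^{nS}$.
\end{proof}

\subsection{Bounding the Outer Ratio}

\paragraph{Factorization.}
When $x_{t-1}\ne0$, let $A_t$ and $U_t$ be the averages over $i=1,\dots,m_t$ of
\[
a_i=\frac{\|g_t^{(i)}\|^2}{k^2\|x_{t-1}\|^2},
\qquad
u_i=\frac{2\|x_t^{(i)}\|^2}{N}=\frac{2\|[g_t^{(i)}]_+\|^2}{\|g_t^{(i)}\|^2}.
\]
When $x_{t-1}=0$, set $A_t=U_t=1$. Given the earlier layers with $x_{t-1}\neq0$, the pairs $(a_i,u_i)$ are independent and identically distributed. We have $\E_ta_i=1$ by (\ref{eq:conv}). Negating the filter sends $u_i$ to $2-u_i$, so $u_i-1$ is symmetric and lies in $[-1,1]$. In particular,
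\[
\E_\theta\|x_L\|^2=q\,m_LN/2,\qquad q=\P_\theta(x_{L-1}\ne0).
\]
On the event $x_{L-1}\ne0$, all earlier feature maps are nonzero too. There we have $\bar\sigma_t^2=A_tk^2\|x_{t-1}\|^2/N$ and $\|x_t\|^2=U_tm_tN/2$. Multiplying these relations and using $\E_\theta\|\bar x_L\|^2=\|x_0\|^2\prod_tc_t$, we get
\begin{equation}\label{eq:factor}
\rout=q\prod_{t=1}^LA_t\prod_{t=1}^{L-1}U_t .
\end{equation}
If $x_{L-1}=0$, both sides vanish: $\bar\sigma_L=0$, and $U_t=0$ at the first $t$ with $x_t=0$.

\paragraph{The random factors.}
Condition on the earlier layers with $x_{t-1}\ne0$, and let $|s|\le1/4$. The variable $a_i$ is a sum of squares of centered Gaussians and has mean $1$. It is therefore a convex combination of squares of standard Gaussians, which may be dependent. With $\xi$ standard Gaussian, convexity gives
\[
\E_te^{s(a_i-1)}\le\E e^{s(\xi^2-1)}=\frac{e^{-s}}{\sqrt{1-2s}}
=\exp\sum_{j\ge2}\frac{(2s)^j}{2j}\le\exp\frac{s^2}{1-2|s|}\le e^{2s^2}.
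\]
By symmetry, also $\E_te^{s(u_i-1)}\le\cosh s\le e^{2s^2}$. Take $s=\lambda/m_t$ and multiply over the $m_t\ge m$ filters. This shows that $A_t$ and $U_t$ satisfy the hypothesis of Lemma~\ref{lem:product} conditionally. They satisfy it trivially when $x_{t-1}=0$, and hence unconditionally.

\paragraph{The factor $q$.}
Put $\eta=\epsilon/2=K_0/\sqrt m$. The hypothesis on $m$ says that $L\epsilon\le1$. Since $K_0>1$, it also gives $L\le\sqrt m$. Given $x_{t-1}\ne0$, symmetry shows that each $u_i$ vanishes with probability at most $1/2$, so $x_t=0$ with probability at most $2^{-m}$. Therefore
\[
1-q\le L2^{-m}\le L/m\le1/\sqrt m\le\eta .
\]

\paragraph{Combining the bounds.}
Apply Lemma~\ref{lem:product} to the $n=2L-1$ random factors in (\ref{eq:factor}), noting that $2e^{-m\eta^2/8}=\delta$. With probability at least $1-\delta$,
\[
1-L\epsilon\le(1-\eta)\big(1-(2L-1)\eta\big)\le\rout\le e^{L\epsilon}.
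\]
For $z=L\epsilon\in[0,1]$ we have $(1-z)^2\le1-z$ and $e^z\le(1+z)^2$, which finishes the proof. \qed

\section{Proofs of Propositions \ref{prop:false} and \ref{prop:padding}}\label{app:counter}

\begin{proof}[Proof of Proposition~\ref{prop:false}]
The variable $R=\|\theta_L\|^2/2$ has the Gamma law of shape $\nu=d/2$. It is independent of $\theta_L/\|\theta_L\|$ and of the earlier layers. In $\rout$, only $\bar\sigma_L^2$ depends on $\theta_L$, and it is homogeneous of degree two. So $\rout=RY$, with $Y\ge0$ independent of $R$.

Given $Y$, the event $r_1\le\rout\le r_2$ is either empty or confines $\log R$ to an interval of length $\log(r_2/r_1)$. The density of $\log R$ at $z$ is
\[
\frac{e^{\nu z-e^z}}{\Gamma(\nu)}\le\frac{\nu^\nu e^{-\nu}}{\Gamma(\nu)}\le\sqrt{\frac{\nu}{2\pi}},
\]
by Stirling's bound $\Gamma(\nu)\ge\sqrt{2\pi}\,\nu^{\nu-1/2}e^{-\nu}$, valid for all $\nu>0$. This proves the first assertion.

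If $L=m_0=k=1$, then $\bar\sigma_1^2=\|\theta_1\|^2\|x_0\|^2/(m_1N)$, $\E_\theta\|x_1\|^2=m_1N/2$ and $\E_\theta\|\bar x_1\|^2=m_1\|x_0\|^2/2$. Hence $\rout=\|\theta_1\|^2/m_1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:padding}]
Only the middle row of each filter acts, and the three pixels of an image lie in $2$, $3$ and $2$ windows respectively. For a channel $v$, put
\[
Q(v)=\sum_{b=1}^B\big(2v(b,1)^2+3v(b,2)^2+2v(b,3)^2\big).
\]
In place of (\ref{eq:conv}) we now have $\E_2\|\theta_2*y\|^2=Q(y^{(1)})+Q(y^{(2)})$. Identity (\ref{eq:flip}) still holds, and the same proof gives it with $Q$ in place of $\|\cdot\|^2$. Let $g,g'$ be the two channels of $g_1$, which are independent and identically distributed given $x_0$. Applying (\ref{eq:flip}) in the second layer and then in the first gives
\[
\rin=\frac{1}{\E_\theta Q(g)}\,\E_\theta\Big\{\frac{\|g\|^2+\|g'\|^2}{2\|g\|^2}\,Q(g)\Big\}
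=\frac12+\frac{\E_\theta\|g\|^2}{2\,\E_\theta Q(g)}\;\E_\theta\frac{Q(g)}{\|g\|^2}.
\]
Almost surely, the $3\times3$ empirical second-moment matrix of the images tends to the identity. If $(\alpha,\beta,\gamma)$ is the active row of the filter producing $g$, then
\[
\|g\|^2/B\to2\alpha^2+3\beta^2+2\gamma^2,\qquad
Q(g)/B\to5\alpha^2+7\beta^2+5\gamma^2,
\]
coefficientwise as quadratic forms. Their means thus tend to $7$ and $17$. The quotient $Q(g)/\|g\|^2$ lies in $[2,3]$ and tends to $2+1/(2+V)$, where $V=\beta^2/(\alpha^2+\beta^2+\gamma^2)$ is nonconstant with mean $1/3$. Dominated convergence and the strict Jensen inequality give
\[
\rin\to\frac12+\frac7{34}\Big(2+\E\frac1{2+V}\Big)>\frac12+\frac7{34}\Big(2+\frac37\Big)=1. \qedhere
\]
\end{proof}

\end{document}
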